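# THE DENSITIES FOR WHICH MULTIVARIATE K-NEAREST NEIGHBOR ESTIMATES ATTAIN YANG'S RATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\hat f_n$ be the $k_n$-nearest neighbor estimate of a bounded continuous density $f$ on $R^d$. Its kernel $K$ is supported on the unit ball, Lipschitz there and constant on the boundary, and may change sign. For every $\lambda>0$ we prove that $\sup|\hat f_n-f|=O((\log n/n)^{\lambda/(d+3\lambda)})$ a.s. for some nondecreasing sequence $k_n=o(n)$ if and only if, on every ball $B$, $f$ lies within $C(\int_Bf)^{\lambda/(d+\lambda)}$ of a polynomial of degree at most $\lambda$ reproduced by $K$. If $s=d\lambda/(d+\lambda)<2$ and $K$ is nonnegative and centered, this means that $f^{d/(d+\lambda)}$ is Hölder–Zygmund of order $s$. For $s<2$ we find all centered kernels for which this simpler description is valid. If the moments of $K$ of positive order at most $s$ vanish, the rate is minimax over the class obtained.

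## §1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $R^d$, and let $a_n(x)$ be the distance from $x$ to the $k_n$th nearest of them. The nearest neighbor estimate with kernel $K$ is

$$\hat f_n(x)=\frac1{na_n^d(x)}\sum_{i=1}^nK\Big(\frac{x-X_i}{a_n(x)}\Big).\tag1$$

Loftsgaarden and Quesenberry [1] introduced it in 1965 with the uniform kernel. For general kernels, Moore and Yackel [2] proved consistency, and Mack and Rosenblatt [3] expanded the mean and variance.

In 1990, following one-dimensional work of Chen [4] and of Yang and Chao [5], Yang [6] considered densities of Hölder smoothness $\lambda$ which need not be bounded away from zero. For kernels with enough vanishing moments he gave the rate

$$\sup_x|\hat f_n(x)-f(x)|=O(\varepsilon_n)\ \text{ a.s.},\qquad \varepsilon_n=\Big(\frac{\log n}n\Big)^{\lambda/(d+3\lambda)},\tag2$$

and he stated a converse concerning the moments of the kernel. More recently, Zhao and Lai [7] obtained faster rates for the uniform kernel when the first two derivatives of $f$ decay with $f$. Further upper bounds are in [8]. In these papers the conditions on $f$ are sufficient conditions.

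We ask for the converse concerning the density: *given the kernel, for which $f$ does (2) hold?* The answer should also account for the exponent in (2), which is smaller than the optimal exponent $\lambda/(d+2\lambda)$ of the Hölder class (Stone [9]).

For estimates with a nonrandom bandwidth, the functions estimated at a prescribed rate form a Besov or Hölder space under suitable conditions on the kernel. See Kerkyacharian and Picard [10] and, for the uniform norm in white noise, Bertin and Rivoirard [11], which is the closest earlier work known to us. For (1) the answer is a nonlinear condition, in which smoothness on a ball is measured by the probability of that ball. Chaudhuri and Dasgupta [12] used a condition of this type as a hypothesis in classification.

The proofs for a nonrandom bandwidth do not carry over. The radius $a_n(x)$ jumps across nearly empty annuli, so (2) gives information about the bias only at certain radii, which depend on $x$ and $f$. Moreover, a signed kernel has no maximum principle. Both difficulties are handled by a Liouville theorem in which the mean value property is assumed only for spheres meeting the support (Lemma 6).

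## §2. Assumptions and Main Results

Throughout, $f$ is a bounded continuous density and $\mu$ is its probability measure. We write $S(x,a)$ for the closed ball with center $x$ and radius $a$, and $[\alpha]$ for the order of a multi-index. The integers $k_n$ are nonrandom, with $2\le k_n\le n$.

**Assumption A.** $\int K=1$ and $K(x)=0$ for $\|x\|>1$. On $S(0,1)$ the function $K$ is Lipschitz, and it is constant on the boundary.

This covers the uniform kernel, all radial polynomial kernels, and all Lipschitz kernels supported on the unit ball. It takes the place of the conditions on level sets in [6], and no result of [6] is used below.

Fix $\lambda>0$ and set

$$\kappa=\frac\lambda{d+\lambda},\qquad s=d\kappa=\lambda(1-\kappa),\qquad k_n^*=n^{2\lambda/(d+3\lambda)}(\log n)^{(d+\lambda)/(d+3\lambda)}.$$

The number $k_n^*$ is Yang's choice of $k_n$. It satisfies

$$\varepsilon_n=(k_n^*/n)^\kappa=(\log n/k_n^*)^{1/2}.\tag3$$

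Put $K_t(x)=t^{-d}K(x/t)$. A polynomial $Q$ is *reproduced* by $K$ if $K_t*Q=Q$ for all $t>0$. By Taylor's formula this is equivalent to $\Lambda_iQ=0$ for all $i\ge1$, where

$$\Lambda_i=\int K(v)(v\cdot\nabla)^i\,dv.$$

Let $\mathscr P_m$ be the space of reproduced polynomials of degree at most $m$. It is invariant under translations and dilations. For a ball $B$, put

$$E_m(B)=\min_{Q\in\mathscr P_m}\ \sup_B|f-Q|.$$

**Theorem 1.** *Under Assumption A, the following are equivalent.*

(a) *For some nondecreasing sequence $k_n=o(n)$, $\|\hat f_n-f\|_\infty=O(\varepsilon_n)$ in probability.*

(b) *For every sequence $k_n\asymp k_n^*$, $\|\hat f_n-f\|_\infty=O(\varepsilon_n)$ a.s.*

(c) *There is a constant $A$ such that*

$$E_\lambda(B)\le A\,\mu(B)^{\lambda/(d+\lambda)}\quad\text{for every ball }B.\tag4$$

Let $\mathscr M(A)$ be the class of densities satisfying (4), and let $\mathscr M=\bigcup_A\mathscr M(A)$. The theorem has no moment hypothesis, and it shows that $\mathscr M$ depends on $K$ only through its moments of order at most $\lambda$. All kernels with $\int x^\alpha K=0$ for $0<[\alpha]\le\lambda$ share one class, which contains the class of every other kernel.

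For the usual kernels, (4) has a simpler form. Suppose $s<2$. This is true for all $\lambda$ when $d\le2$, and for $\lambda<2d/(d-2)$ otherwise. Let $\mathscr R$ be the class of bounded continuous densities for which $g=f^{d/(d+\lambda)}$ satisfies, with some constant $H$,

$$|g(x+z)-2g(x)+g(x-z)|\le H\|z\|^s\quad\text{for all }x,z.\tag5$$

This is Hölder smoothness of order $s$ when $s\ne1$, and Zygmund's condition when $s=1$.

**Theorem 2.** *Suppose that Assumption A holds, $\int xK(x)dx=0$ and $s<2$. Then $\mathscr R\subset\mathscr M$. Equality holds if and only if $\lambda<2$ or the matrix $\Sigma=\int xx'K(x)dx$ is positive or negative definite. In particular, $\mathscr M=\mathscr R$ if $K\ge0$.*

For example, let $d=\lambda=1$ and let $K$ be centered. The rate $(\log n/n)^{1/4}$, known for Lipschitz densities, holds exactly when $\sqrt f$ is Hölder of order $1/2$. Such a density may be nowhere differentiable. At the edge of the support, however, the full order $\lambda$ is needed: a multiple of $(1-\|x\|^2)_+^\gamma$ lies in $\mathscr R$ exactly when $\gamma\ge\lambda$.

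The identity $\lambda/(d+3\lambda)=s/(d+2s)$ now explains Yang's exponent: it is the classical exponent for smoothness $s$. On $\mathscr M$ it cannot be improved by any method.

**Theorem 3.** *Suppose that Assumption A holds and $k_n\asymp k_n^*$. For each $A$ there is $C$ such that $P_f\{\|\hat f_n-f\|_\infty>C\varepsilon_n\}\to0$ uniformly over $f\in\mathscr M(A)$. If also $\int x^\alpha K=0$ for $0<[\alpha]\le s$ and $A$ is large enough, there is $c>0$ such that every sequence of estimators $T_n$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathscr M(A)}P_f\{\|T_n-f\|_\infty\ge c\varepsilon_n\}\ge\frac12.$$

## §3. Proofs of the Theorems

We write $k=k_n$ and $p=p_n=k_n/n$, and denote the empirical measure by $\mu_n$. Positive constants $c,C$ may change from line to line. By Assumption A,

$$K=c_0I_{S(0,1)}+K^0,\tag6$$

where $K^0$ is Lipschitz on $R^d$ and supported on $S(0,1)$.

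Lemmas 1–4 turn (a) into a deterministic property of $f$. Lemmas 5–9 derive (c) from that property.

**Lemma 1.** *Let $\eta=(\log n/k)^{1/2}\to0$. For large $n$, with probability at least $1-n^{-2}$, all $x$ satisfy*

$$|\mu(S(x,a_n(x)))-p|\le Cp\eta,\qquad|\hat f_n(x)-K_{a_n(x)}*f(x)|\le C\eta.\tag7$$

*The constant $C$ and the threshold for $n$ depend on $f$ only through an upper bound for $\sup f$.*

*Proof.* Balls form a Vapnik–Chervonenkis class. By the relative deviation inequalities [13, §5.1], with probability at least $1-n^{-3}$ every open or closed ball satisfies

$$|\mu_n(B)-\mu(B)|\le C\Big(\sqrt{\mu(B)\frac{\log n}n}+\frac{\log n}n\Big).\tag8$$

The open and closed balls of radius $a_n(x)$ have the same $\mu$-measure, and $p$ lies between their $\mu_n$-measures. This gives the first inequality, and hence $a_n^d(x)\ge cp$.

If $a_n(x)>n$, both terms in the second inequality are $O(1/n)$. By (6) and (8), it is therefore enough to prove that

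$$\Big|\sum_i\big(\varphi(X_i)-E\varphi(X_i)\big)\Big|\le4u,\qquad u=C_1\sqrt{k\log n},$$

for all $\varphi=K^0((x-\cdot)/a)$ with $n^{-2}\le a\le n$ and $\mu(S(x,a))\le2p$.

These sums have variance at most $Ck$. By symmetrization [14, §II.3], the probability of failure is at most $4P\{\sup_\varphi|\sum_i\sigma_i\varphi(X_i)|>u\}$, where the $\sigma_i$ are independent random signs. Fix a sample satisfying (8). Each vector $(\varphi(X_i))_{i\le n}$ has at most $3k$ nonzero entries. It vanishes unless $x$ is within distance $n$ of a sample point, and its entries are Lipschitz in $(x,a)$ with constant $Cn^2$. So some $n^C$ of these vectors form a $1/n$-net in the maximum norm. Hoeffding's inequality bounds the conditional probability by $2n^C\exp(-c(u-1)^2/k)$. This is at most $n^{-3}$ if $C_1$ is large. ∎

The next lemma is the standard second moment bound for a mixture.

**Lemma 2.** *Let $f_0,\dots,f_N$ be densities, and let $P_0,\dots,P_N$ be the laws of samples of size $n$. Suppose that the functions $f_j-f_0$ have disjoint supports, on which $f_0>0$, and that $n\int(f_j-f_0)^2/f_0\le\frac12\log N$. Then every event $\Omega$ satisfies*

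$$\Big|\frac1N\sum_{j=1}^NP_j(\Omega)-P_0(\Omega)\Big|\le N^{-1/4}.$$

*Proof.* Under $P_0$ the ratios $dP_j/dP_0$ are uncorrelated, with mean 1 and second moment at most $\sqrt N$. Their average therefore has variance at most $N^{-1/2}$. ∎

**Lemma 3.** *If $\|\hat f_n-f\|_\infty=O(\varepsilon_n)$ in probability, then $\liminf k_n/k_n^*>0$.*

*Proof.* Otherwise, by (3), $k\varepsilon_n^2=o(\log n)$ along a subsequence, to which we restrict $n$. Put $a=p^{1/d}$, so that $a\le n^{-c}$. Choose $M$ so that $\Omega_n=\{\|\hat f_n-f\|_\infty>M\varepsilon_n\}$ has probability at most $1/10$ for large $n$.

We first show that, for a small constant $c_1$,

$$|f(y)-f(z)|\le2M\varepsilon_n+C\|y-z\|/a\quad\text{if }\|y-z\|\le c_1a.\tag9$$

By Markov's inequality, $P\{a_n(y)\le2c_1a\}\le1/2$. So there is a sample outside $\Omega_n$, with no ties among the distances from $y$ or from $z$, for which $a_n(y)>2c_1a$. Insert (6) in the sums defining $\hat f_n(y)$ and $\hat f_n(z)$. The indicator contributes $c_0k$ to each, and at most $2k$ observations contribute through $K^0$. Since $a_n$ is 1-Lipschitz, we get $|\hat f_n(y)-\hat f_n(z)|\le C\|y-z\|/a$. This proves (9).

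Take a ball $U$ on which $f\ge b>0$. By Chebyshev's inequality there is a constant $R$ such that $P\{a_n(x)>Ra\}\le1/10$ whenever $S(x,Ra)\subset U$. Place $N\ge ca^{-d}$ disjoint balls $S(x_j,2Ra)$ in $U$. Let $\chi$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, and put

$$\Phi_j(y)=y+\delta\,\chi\Big(\frac{\|y-x_j\|}{Ra}\Big)(y-x_j),\qquad\delta=\frac{4M\varepsilon_n}b.$$

For large $n$ this is a diffeomorphism which preserves the order of distances from $x_j$. It moves points by $O(a\varepsilon_n)$ and has Jacobian $1+O(\varepsilon_n)$. By (9), the density $f_j$ of $\Phi_j(X_1)$ satisfies $|f_j-f|\le C\varepsilon_n$, and it equals $f$ outside $S(x_j,2Ra)$. Hence

$$n\int(f_j-f)^2/f\le Ck\varepsilon_n^2=o(\log N).$$

With probability at least $8/10$, the sample is outside $\Omega_n$ and $a_n(x_j)\le Ra$. Applying $\Phi_j$ to such a sample multiplies $\hat f_n(x_j)$ by $(1+\delta)^{-d}$. For large $n$ the new value is at most

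$$\frac{f(x_j)+M\varepsilon_n}{1+\delta}<f(x_j)-M\varepsilon_n.$$

Thus $P_j(\Omega_n)\ge8/10$ for every $j$. This contradicts Lemma 2 with $f_0=f$. ∎

**Lemma 4.** *Suppose (a) holds. There are $C,q_0>0$ such that, for every $x$ and every $0<q\le q_0$, some radius $t>0$ satisfies*

$$|\mu(S(x,t))-q|\le Cq^{1+\kappa},\qquad|K_t*f(x)-f(x)|\le Cq^\kappa.\tag{10}$$

*Moreover,*

$$f(x)\le C(qa^{-d}+q^\kappa)\quad\text{whenever }\mu(S(x,a))\le q\le q_0.\tag{11}$$

*Proof.* By Lemma 3 and (3), $\eta+\varepsilon_n+1/n\le Cp_n^\kappa$. Let $n$ be the last index with $p_n\ge q$. It tends to infinity as $q\to0$. Since $k_{n+1}\ge k_n$, we have $q\le p_n\le q(1+1/n)$. Some sample of size $n$ satisfies both (7) and $\|\hat f_n-f\|_\infty\le M\varepsilon_n$. For that sample, $t=a_n(x)$ satisfies (10).

For (11), decrease $q_0$ and apply (10) with $2q$. The resulting ball has measure in $(q,3q]$. Hence $t>a$ and $|K_t*f(x)|\le Cqa^{-d}$. ∎

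Call a continuous function $u$ on an open set $G$ *$K$-harmonic* if $K_t*u(x)=u(x)$ whenever $S(x,t)\subset G$. The relation between such mean value properties and differential equations is classical [15].

**Lemma 5.** *A $K$-harmonic function $u$ is smooth and satisfies $\Lambda_iu=0$ for all $i\ge1$. Its Taylor polynomials are reproduced by $K$, and*

$$|D^\alpha u(x)|\le C_\alpha t^{-[\alpha]}\sup_{S(x,t)}|u|\quad\text{if }S(x,t)\subset G.\tag{12}$$

*Proof.* By (6), $\nabla K$ is a finite measure. So convolution with $K_t$ takes $C^j$ functions to $C^{j+1}$ functions, and (12) holds for $[\alpha]=1$. Derivatives of $u$ are again $K$-harmonic, which gives smoothness and (12) in general. Expanding $K_t*u(x)$ in powers of $t$ gives $\Lambda_iu=0$. Each $\Lambda_i$ is homogeneous, so it also annihilates each homogeneous term of a Taylor expansion of $u$. ∎

**Lemma 6.** *Let $u\ge0$ be continuous on $R^d$ and not identically zero, and let $\int_{S(0,R)}u$ grow at most polynomially in $R$. Suppose that $K_t*u(x)=u(x)$ whenever the sphere $\partial S(x,t)$ meets $\operatorname{supp}u$. Then $u$ is a polynomial reproduced by $K$.*

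*Proof.* The forms $\int K(v)(v\cdot\xi)^idv$, $i\ge1$, have no common zero with $\|\xi\|=1$. Otherwise the Fourier transform of $K$ would equal 1 on a whole line, contrary to the Riemann–Lebesgue lemma. By compactness, the first $J$ forms have no such zero for some $J$. Thus

$$\mathcal L=\sum_{i=1}^J\Delta^{J-i}\Lambda_i^2$$

is a homogeneous elliptic operator of order $2J$. Its coefficients are constant, so solutions of $\mathcal Lw=0$ are real analytic. On $\{u>0\}$ the function $u$ is $K$-harmonic, and there $\Lambda_iu=0$ and $\mathcal Lu=0$.

Let $U$ be a connected component of the interior of $\operatorname{supp}u$, and let $U_t$ be its open $t$-neighborhood. If $x\in U_t$ and $2t<\operatorname{diam}U$, then $U$ has points both inside and outside the sphere $\partial S(x,t)$. Being connected, $U$ meets this sphere. Hence

$$u=K_t*u\quad\text{on }U_t.$$

The right side uses only values of $u$ on $U_{2t}$. So $u\in C^j(U_{2t})$ implies $u\in C^{j+1}(U_t)$. After $2J$ steps, $u\in C^{2J}(U_t)$ for some $t>0$.

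The function $\mathcal Lu$ is continuous on $U_t$. It vanishes on $\{u>0\}$ and on the interior of $\{u=0\}$, whose union is dense. So it vanishes on $U_t$, and $u$ is a nonzero analytic function on this connected set. Therefore $U_t\subset\operatorname{supp}u$. This forces $U_t=U$, and hence $U=R^d$.

Now $u$ is a tempered solution of $\mathcal Lu=0$. Its Fourier transform is supported at the origin, so $u$ is a polynomial. The polynomials $\Lambda_iu$ vanish on an open set, and hence everywhere. ∎

For a ball $B=S(x,a)$, write $RB=S(x,Ra)$ and

$$h(B)=\frac{\mu(B)}{a^{d+\lambda}},\qquad u_B(y)=\frac{a^df(x+ay)}{\mu(B)}\quad(\text{if }\mu(B)>0).$$

Then $a^d\mu(B)^{\kappa-1}=h(B)^{\kappa-1}$. If $h(B_j)\to\infty$, the radii and the measures of the $B_j$ tend to zero. **In Lemmas 7–9 we assume (10) and (11).** Weak convergence means weak\* convergence in $L^\infty$ on bounded sets.

**Lemma 7.** *Let $B_j=S(x_j,a_j)$ and $0<\mu(B_j)\to0$. Suppose the $u_{B_j}$ are locally uniformly bounded and converge weakly to $u$. If $y_j\to y$ and $\partial S(y,t)$ meets the support of the measure $u\,dy$, then there are $t_j\to t$ with*

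$$(K_{a_jt_j}*f-f)(x_j+a_jy_j)=O(\mu(B_j)^\kappa).$$

*Proof.* Put $I(r)=\int_{S(y,r)}u$, so that $\int_{S(y_j,r)}u_{B_j}\to I(r)$. For $0<\delta<t$ the hypothesis gives $I(t-\delta)<I(t+\delta)$. Choose $b$ strictly between these numbers. Apply (10) at $x_j+a_jy_j$ with $q=b\mu(B_j)$, and write the radius as $a_jt_j$. Then $\int_{S(y_j,t_j)}u_{B_j}\to b$, so $|t_j-t|<\delta$ for large $j$. The bias is at most $CI(2t)^\kappa\mu(B_j)^\kappa$, a bound independent of $\delta$. A diagonal choice completes the proof. ∎

We shall use the following elementary fact twice. Suppose that $v_j(y_j)\to v(y)$ whenever $y_j\to y$ in an open set. Then $v$ is continuous there, and $v_j\to v$ locally uniformly.

**Lemma 8.** *If $h(B_j)\to\infty$, then a subsequence of $u_{B_j}$ converges locally uniformly on $R^d$ to a nonnegative polynomial $Q\in\mathscr P_\lambda$ with $\int_{S(0,1)}Q=1$.*

*Proof.* Write $B_j=S(x_j,a_j)$, and fix $\tau$ with $\lambda<\tau<\lfloor\lambda\rfloor+1$. Let $b_j$ maximize $b^{-d-\tau}\mu(S(x_j,b))$ over $b\ge a_j$. Put $B_j'=S(x_j,b_j)$ and $w_j=u_{B_j'}$. Then $h(B_j')\ge h(B_j)\to\infty$, and

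$$\int_{S(0,1)}w_j=1,\qquad\int_{S(0,R)}w_j\le R^{d+\tau}\quad\text{for }R\ge a_j/b_j.\tag{13}$$

Apply (11) to $S(x_j+b_jy,b_j)$. For $y$ in a bounded set and $j$ large, it gives

$$w_j(y)\le C(1+\|y\|)^{d+\tau}\big(1+h(B_j')^{\kappa-1}\big).$$

We may therefore assume that $w_j\to w$ weakly and that $a_j/b_j\to\theta\in[0,1]$. The limit satisfies $w\ge0$ and $\int_{S(0,1)}w=1$.

For each $y$ there is $t>0$ such that $\partial S(y,t)$ meets the support of $w\,dy$. For every such $t$ and every sequence $y_j\to y$, Lemma 7 gives

$$w_j(y_j)=K_{t_j}*w_j(y_j)+O\big(h(B_j')^{\kappa-1}\big)\longrightarrow K_t*w(y).$$

Here we used that $K_{t_j}(y_j-\cdot)\to K_t(y-\cdot)$ in $L^1$. Hence the $w_j$ converge locally uniformly to a continuous version of $w$, which satisfies the hypotheses of Lemma 6. So $w$ is a reproduced polynomial, say of degree $r$.

Since $w\ge0$, equivalence of norms on polynomials gives $\int_{S(0,R)}w\ge cR^{d+r}$ for all $R>0$. By (13), $cR^r\le R^\tau$ for all $R>\theta$. Letting $R\to\infty$ gives $r\le\tau$, and so $r\le\lambda<\tau$. The inequality then fails for small $R$, so $\theta>0$. It follows that $u_{B_j}$ converges locally uniformly to $w(\theta\,\cdot)/\int_{S(0,1)}w(\theta y)dy$. ∎

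The next proof uses iteration over scales and compactness, in the manner of elliptic regularity theory [16, 17].

**Lemma 9.** *Let $\nu$ be the largest degree of a nonnegative polynomial in $\mathscr P_\lambda$. If the integer $m\ge0$ satisfies $m+1>(d+\nu)\kappa$, then $E_m(B)\le C\mu(B)^\kappa$ for every ball $B$.*

*Proof.* By Lemma 8, there are $L_0$ and $C$ such that $\sup_Bf\le C\mu(B)/a^d$ for every ball of radius $a$ with $h(B)\ge L_0$. We deduce that, for each $L\ge L_0$,

$$\sup_Bf\le CL^{1-\kappa}\mu(B)^\kappa\quad\text{if }h(B)\le L.\tag{14}$$

Indeed, let $y\in B$ with $f(y)>0$, and shrink $B$ homothetically toward $y$. The value of $h$ varies continuously and tends to infinity. So some ball $B'\subset B$ containing $y$ has $h(B')=L$, and then $f(y)\le CL^{1-\kappa}\mu(B')^\kappa$.

Balls of measure zero need no argument. For the others put $e(B)=E_m(B)/\mu(B)^\kappa$. We claim that there are $R\ge4$ and $L\ge L_0$ such that

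$$e(B)\le\max\{L,e(RB)\}\quad\text{if }h(B)>L.\tag{15}$$

Fix $R\ge4$ and suppose that no $L$ works. Then there are balls $B_j=S(x_j,a_j)$ with

$$h(B_j)\to\infty,\qquad e(B_j)\to\infty,\qquad e(RB_j)<e(B_j).$$

Pass to a subsequence with $u_{B_j}\to Q$ as in Lemma 8. By equivalence of norms,

$$\mu(RB_j)/\mu(B_j)\to\int_{S(0,R)}Q\le CR^{d+\nu},$$

where $C$ is independent of $R$ and $Q$. Let $Q_j\in\mathscr P_m$ be a best approximation to $f$ on $RB_j$, and put

$$v_j(y)=\frac{(f-Q_j)(x_j+a_jy)}{E_m(B_j)}.$$

The uniform distance on $S(0,1)$ from $v_j$ to $\mathscr P_m$ is 1. Also, for large $j$,

$$\sup_{S(0,R)}|v_j|=\frac{E_m(RB_j)}{E_m(B_j)}\le\Big(\frac{\mu(RB_j)}{\mu(B_j)}\Big)^\kappa\le CR^{(d+\nu)\kappa}.$$

So we may assume that $v_j\to v$ weakly on $S(0,R)$.

The support of $Q$ is $R^d$, so Lemma 7 applies to every sphere. Let $\|y\|+t<R$ and $y_j\to y$. Since $K$ reproduces $Q_j$,

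$$v_j(y_j)=K_{t_j}*v_j(y_j)+O(1/e(B_j))\longrightarrow K_t*v(y).$$

Thus the convergence is locally uniform in $\{\|y\|<R\}$, and the limit $v$ is $K$-harmonic there. Its distance on $S(0,1)$ from $\mathscr P_m$ is still 1.

By Lemma 5, the Taylor polynomial of $v$ of degree $m$ at 0 belongs to $\mathscr P_m$. By (12), it approximates $v$ on $S(0,1)$ within $CR^{(d+\nu)\kappa-m-1}$, with $C$ independent of $R$. For large $R$ this is less than 1, a contradiction. This proves (15).

Finally, given $B$, let $i\ge0$ be the first index with $h(R^iB)\le L$. It exists because $\mu\le1$. By (15), $e(B)\le\max\{L,e(R^iB)\}$, and this is bounded by (14). ∎

*Proof of Theorem 1.* Suppose that $E_m(B)\le A\mu(B)^\kappa$ for some $m$ and all balls. Subtracting a reproduced polynomial from $f$ gives

$$|K_a*f(x)-f(x)|\le(1+\|K\|_1)A\,\mu(S(x,a))^\kappa\quad\text{for all }x,a.\tag{16}$$

If $k_n\asymp k_n^*$, then Lemma 1 and (3) give $\|\hat f_n-f\|_\infty\le C(p^\kappa+\eta)\le C\varepsilon_n$ with probability at least $1-n^{-2}$. The Borel–Cantelli lemma gives (b). In particular, (c) implies (b).

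Taking $k_n=\lceil k_n^*\rceil$ shows that (b) implies (a). If (a) holds, Lemma 4 gives (10) and (11). Since $(d+\nu)\kappa\le\lambda<\lfloor\lambda\rfloor+1$, Lemma 9 applies with $m=\lfloor\lambda\rfloor$ and gives (c). ∎

For Theorem 2 we take powers of $f$ on balls of radius about $f(x)^{1/\lambda}$. This scale also appears in the work of Ray and Schmidt-Hieber [18] on roots of nonnegative functions. Write $\Delta_z^2u(x)=u(x+z)-2u(x)+u(x-z)$.

**Lemma 10.** *Let $0<s<2$ and $\gamma>0$. Suppose that $u:[-1,1]\to[1/4,4]$ satisfies $|\Delta_r^2u(t)|\le Hr^s$ whenever $r>0$ and $|t|+r\le1$. Then $|\Delta_r^2(u^\gamma)(0)|\le Cr^s$ for $0<r\le1$, where $C$ depends only on $H,s,\gamma$.*

*Proof.* Choose $i\ge0$ with $1/2<2^ir\le1$. Iterating the identity $u(r)-u(0)=\frac12(u(2r)-u(0))-\frac12\Delta_r^2u(r)$ gives

$$|u(r)-u(0)|\le4\cdot2^{-i}+H\sum_{0\le l<i}2^{-l}(2^lr)^{s/2}\le Cr^{s/2}.$$

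The same bound holds at $-r$. Now expand $w\mapsto w^\gamma$ at $u(0)$ to first order, with a quadratic remainder. ∎

*Proof of Theorem 2.* Since $K$ is centered, $\mathscr P_1$ consists of all affine functions.

First we prove $\mathscr R\subset\mathscr M$. Since $g\ge0$, (5) gives $g(y)\le2g(x)+H\|x-y\|^s$ for all $x,y$. Put

$$\ell(x)=\big(g(x)/(2H)\big)^{1/s}=cf(x)^{1/\lambda}.$$

Then $g(x)/4\le g\le4g(x)$ on $S(x,\ell(x))$. When $f(x)>0$, apply Lemma 10 with $\gamma=1/(1-\kappa)$ to $g/g(x)$ on the diameters of this ball. We obtain

$$|\Delta_z^2f(x)|\le Cf(x)\big(\|z\|/\ell(x)\big)^s\le Cf(x)^\kappa\|z\|^s\quad\text{for }\|z\|\le\ell(x).\tag{17}$$

Let $B$ have radius $a$ and positive measure, and let $x$ maximize $f$ on $B$. Put $c_1=4^{-1/s}/2$. If $a\ge c_1\ell(x)$, then $\mu(B)\ge cf(x)\ell(x)^d\ge cf(x)^{1/\kappa}$, and so $E_1(B)\le f(x)\le C\mu(B)^\kappa$.

If $a<c_1\ell(x)$, then $f(y)\asymp f(x)$ and $a\le\ell(y)$ for all $y\in B$. By (17), every second difference of $f$ within $B$ is at most $Cf(x)^\kappa a^s\le C\mu(B)^\kappa$. By the multivariate Whitney theorem [19], the distance of a continuous function on a ball from the affine functions is at most $C_d$ times its largest second difference within the ball. So again $E_1(B)\le C\mu(B)^\kappa$. The first paragraph of the proof of Theorem 1 now gives (b), and hence $f\in\mathscr M$.

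Next suppose that $\lambda<2$ or that $\Sigma$ is definite. Then $\nu=0$. In the first case this is because nonnegative affine functions are constant. In the second, $\Lambda_2=\pm\Delta$ in suitable linear coordinates, and nonnegative harmonic functions on $R^d$ are constant.

Let $f\in\mathscr M$. By Theorem 1 and Lemma 4, Lemmas 8 and 9 apply to $f$. Since $s<2$, Lemma 9 gives $E_1(B)\le C\mu(B)^\kappa$. By Lemma 8 there is $L\ge L_0$ such that

$$\sup_Bf\le2\inf_Bf\quad\text{if }h(B)\ge L.\tag{18}$$

Fix $x$. If $f(x)>0$, choose $\ell$ with $h(S(x,\ell))=L$. If $f(x)=0$, put $\ell=0$. In both cases $f(x)\asymp\ell^\lambda$.

When $\ell>0$, the function $u(y)=f(x+\ell y)/f(x)$ takes values in $[1/2,2]$ on the unit ball. Along a diameter, its second differences of step $r$ are at most $C(f(x)\ell^dr^d)^\kappa/f(x)\le Cr^s$. Lemma 10 with $\gamma=1-\kappa$ gives

$$|\Delta_z^2g(x)|\le Cg(x)(\|z\|/\ell)^s\le C\|z\|^s\quad\text{for }\|z\|\le\ell.$$

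If $\|z\|>\ell$, then (14) or (18) gives $f\le C\|z\|^\lambda$ on $S(x,\|z\|)$, so $g\le C\|z\|^s$ there. Thus (5) holds, and $\mathscr M=\mathscr R$.

Finally suppose that $\lambda\ge2$ and $\Sigma$ is not definite. Choose $v\ne0$ with $v'\Sigma v=0$. Then $Q(y)=(v\cdot y)^2$ belongs to $\mathscr P_2$. Put $\phi(r)=1$ if $\lambda>2$, and $\phi(r)=\log(1/r)$ if $\lambda=2$. For a small $\rho$, take a continuous density $f$ which is smooth and positive off the origin, equals $e^{-\|y\|}$ for large $y$, and satisfies

$$f(y)=\phi(\|y\|)Q(y)+\|y\|^\lambda\quad\text{for }0<\|y\|\le3\rho.$$

Since $f(0)=0$, condition (5) would force $f(y)=O(\|y\|^\lambda)$. This fails in the direction $v$, so $f\notin\mathscr R$.

We check (4) for $B=S(x,a)$. If $a\ge\rho$, then $\sup_Bf\le C\mu(B)\le C\mu(B)^\kappa$. If $a<\rho$ and $\|x\|\ge2\rho$, Taylor's formula gives $E_1(B)\le Ca^2f(x)\le C\mu(B)^\kappa$.

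In the remaining case put $r=\|x\|+a$. On $B$ the function $f-\phi(r)Q$ is $O(r^\lambda)$. If $a\le\|x\|/2$, its second derivatives there are $O(r^{\lambda-2})$, and otherwise $a\asymp r$. Hence

$$E_2(B)\le Ca^2r^{\lambda-2}\le Ca^sr^{\lambda-s}=C(a^dr^\lambda)^\kappa\le C\mu(B)^\kappa,$$

where the last step uses $f(y)\ge\|y\|^\lambda$. So $f\in\mathscr M\setminus\mathscr R$. ∎

*Proof of Theorem 3.* Apply (4) to balls of radius 1. Equivalence of norms on $\mathscr P_\lambda$ gives $\sup f\le C(1+A)$ for $f\in\mathscr M(A)$. The first assertion then follows from (16) and Lemma 1.

For the second we use the classical construction with disjoint bumps (compare [9]). Let $f_0$ be the density proportional to $\exp(-\sqrt{1+\|x\|^2})$, so that $|D^\alpha f_0|\le C_\alpha f_0$. Let $\psi$ be smooth and supported on $S(0,1)$, with $\psi(0)=1$ and $\int\psi=0$. Put $b=\varepsilon_n^{1/s}$, and place $N\asymp b^{-d}$ disjoint balls $S(x_j,b)$ in $S(0,1)$. For $0<\delta\le1$ set

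$$f_j(x)=f_0(x)+\delta\varepsilon_n\psi\big((x-x_j)/b\big).$$

For large $n$ these are densities, and $f_j\asymp f_0$.

Let $m=\lfloor s\rfloor$. By the moment condition, $\mathscr P_\lambda$ contains all polynomials of degree at most $m$. On $B=S(x,a)$ with $a\le1$, such polynomials approximate $f_0$ within $Ca^{m+1}f_0(x)$. They approximate the bump within $C\varepsilon_n\min\{1,(a/b)^{m+1}\}\le Ca^s$, and the bump vanishes on $B$ unless $\|x\|\le2$. The total error is thus at most $Ca^sf_0(x)\le C(\int_Bf_j)^\kappa$. If $a>1$, then $\sup_Bf_j\le C\int_Bf_j$. Hence $f_0,\dots,f_N\in\mathscr M(A)$ for all sufficiently large $A$, independently of $n$.

By (3), $n\int(f_j-f_0)^2/f_0\le C\delta^2nb^d\varepsilon_n^2=C\delta^2\log n$. So Lemma 2 applies if $\delta$ is small. On the event $\Omega=\{\|T_n-f_0\|_\infty<\delta\varepsilon_n/2\}$ we have $\|T_n-f_j\|_\infty\ge\delta\varepsilon_n/2$ for every $j\ge1$. By Lemma 2,

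$$P_0(\Omega^c)+\max_{j\ge1}P_j(\Omega)\ge1-N^{-1/4}.$$

The assertion follows with $c=\delta/2$. ∎
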